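# How Small Can a Relaxation for Linear Orderings Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bornstein and Vempala treat four linear ordering problems with a single polyhedron, defined by $\Theta(n^4)$ inequalities that do not depend on the input graph. We determine, up to polylogarithmic factors, how many inequalities a graph-independent linear relaxation with their objective functions needs for a polylogarithmic integrality gap of order $\log^2 n$ or more. The answer is $n^3$ for minimum linear arrangement and minimum interval graph completion, and $n^4$ for minimum cut linear arrangement and minimum pathwidth. The lower bounds allow arbitrary auxiliary variables, assume no symmetry, and lose only a factor $n^{o(1)}$ when the gap is $n^{o(1)}$. We also show that the flow polyhedron itself has gap $\Omega(\sqrt n)$ for the last two problems.

## 1 Introduction

A linear relaxation is judged by its integrality gap and by its size. When its feasible region depends only on the number of vertices, so that the graph enters through the objective alone, one can ask unconditionally how much size a given gap costs. Yannakakis [15] began this study for exact formulations, and it was extended to approximation in [4,6].

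In [3], linear orderings were relaxed to *flow metrics*. One polyhedron with $\Theta(n^4)$ inequalities gave $O(\log n)$ approximations for minimum linear arrangement and minimum interval graph completion, which we call the *sum problems*. It also gave $O(\log^2 n)$ approximations for minimum cut linear arrangement and minimum pathwidth, the *width problems*. The factors for the width problems were later reduced to $\log^{1+o(1)}n$ [2] and to $O(\log n)$ [1], which matches the gap of the standard linear programs on expanders.

In this paper we ask how far the size can be reduced. For graph-independent relaxations with the objectives of [3], we obtain the following bounds on the number of inequalities.

| | necessary for gap $\alpha$ | sufficient |
|---|---|---|
| sum problems | $\Omega\big(n^3/(\alpha^3\log^{12}n)\big)$, if $\alpha\le n^{1/3}/\ln^3 n$ | $O(n^3)$ for gap $O(\log n)$ |
| width problems | $\Omega\big(n^4/(\alpha^{52}\log^4 n)\big)$, if $\alpha\le n^{1/14}$ | $O(n^4)$ for gap $O(\log^2 n)$ |

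The lower bounds are our main results. They show that saving any power of $n$ in size forces a polynomial gap. In particular, a polyhedron with polylogarithmic gap for all four problems must be essentially as large as the flow polyhedron.

The flow polyhedron does not itself have this property: its gap for the width problems is $\Omega(\sqrt n)$. This is consistent with [3], whose algorithms solve a new program at each recursive call. Our lower bounds likewise concern the value of one program, and do not restrict algorithms that build programs from the graph or its subgraphs. The upper bounds in the table are short consequences of known ideas [2,3,5,11].

As far as we know, for gaps of order $\log n$ and above, no earlier lower bound exceeded the number of variables in the objectives. That number is of order $n^2$ for the sum problems and $n^3$ for the width problems. The closest method is that of Chan, Lee, Raghavendra and Steurer [6], who turn $d$-round Sherali–Adams gaps for constraint satisfaction problems into size bounds $n^{d/2}$. For the width problems we use their entropy and random planting argument, keeping the full exponent, together with a new locally consistent placement of a bipartite graph on a line. A small planted graph does not serve for the sum problems, since its optimum is small compared with distances in a random ordering. There we plant a linear number of edges by a martingale process. The closest result in spirit is the near-cubic bound of Pelleriti and Pokutta [12] for exact formulations of the spanning tree polytope. That bound and its symmetric predecessor [13] also use signed combinations of integral solutions.

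## 2 Relaxations and their size

Let $|V|=n$ and $L=\ln n$. Throughout, $n$ is sufficiently large and implied constants are absolute. For an ordering $\pi:V\to\{1,\dots,n\}$, put

$$g_w^{u,v}=\mathbf 1[\pi(u)<\pi(w)\le\pi(v)],\qquad d(u,v)=\sum_w g_w^{u,v},\qquad \ell(u,v)=d(u,v)+d(v,u).$$

Thus $\ell(u,v)=|\pi(u)-\pi(v)|$. For a graph $G=(V,E)$, the objectives of [3] are as follows, where an empty maximum is zero.

$$\begin{aligned}
\text{linear arrangement:}\quad&\sum_{uv\in E}\ell(u,v),\\
\text{interval graph completion:}\quad&\sum_u\max_{v:uv\in E}d(u,v),\\
\text{cut linear arrangement:}\quad&\max_w\sum_{uv\in E}(g_w^{u,v}+g_w^{v,u}),\\
\text{pathwidth:}\quad&\max_w\sum_u\max_{v:uv\in E}g_w^{u,v}.
\end{aligned}$$

**Definition 2.1** *A* relaxation *for one of these problems consists of a polyhedron $Q$ of any dimension, a point $y(\pi)\in Q$ for each ordering $\pi$, and an affine function for each variable ($\ell$, $d$ or $g$) of the objective. At $y(\pi)$, this function must equal the value of the variable for $\pi$. None of these data depend on $E$.*

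*The* size *is the number of inequalities defining $Q$; equations are free. The* gap *is at most $\alpha$ if, for every graph on $V$ and every $y\in Q$, the optimum over orderings is at most $\alpha$ times the objective at $y$.*

For example, let $(P_3)$ be the following system, with $u,v,r$ distinct and $d,\ell$ defined from $g$ as above.

$$g_u^{u,v}=0,\qquad 0\le g_w^{u,v}\le g_v^{u,v},\qquad g_v^{u,v}+g_u^{v,u}=1,\tag{1}$$

$$(g_r^{u,v}+g_r^{v,u})+(g_u^{v,r}+g_u^{r,v})+(g_v^{r,u}+g_v^{u,r})=1,\tag{2}$$

$$d(u,v)+d(v,r)\ge d(u,r).\tag{3}$$

It has size $O(n^3)$, and is a directed relative of the betweenness formulation of [5].

The flow program (FP) of [3] consists of (2), (3), the last equation of (1), and the requirement that $g_w^{u,v}$ be the amount entering $w$ in some flow from $u$ to $v$. Every solution of $(P_3)$ extends to a solution of (FP). Indeed, for $0<\theta<g_v^{u,v}$, take a path from $u$ to $v$ whose inner vertices are the $w\ne v$ with $g_w^{u,v}>\theta$, and integrate over $\theta$.

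## 3 Feasible points from signed averages

Let $x$ be uniform in $[0,1)^V$, and let $\pi_x$ order the vertices by increasing $x_u$. We regard $g,d,\ell$ as functions of $x$, and write $\mathbb E$ for expectation over $x$.

Each inequality of a relaxation has a slack $F(x)\ge0$ at $y(\pi_x)$. If $0<\max F\le n^7\,\mathbb EF$, we call $f=F/\mathbb EF$ a *test* of the relaxation. Each test is a probability density bounded by $n^7$. As in the truncation step of [6], the other inequalities can be ignored.

**Lemma 3.1** *Consider a relaxation of size $R\le n^4$. Let $D(x)$ satisfy $\mathbb ED=1$, $|D|\le n^2$, and $\mathbb E[Df]\ge0$ for every test $f$. Then for some convex combination $y'$ of the points $y(\pi)$,*

$$y^*=\Big(1-\frac1n\Big)\mathbb E[D(x)\,y(\pi_x)]+\frac1n\,y'\ \in Q.$$

**Proof.** For each inequality choose a point $y(\pi)$ of maximum slack, and let $y'$ be the average of these points. (If $R=0$, take any $y(\pi)$.) The point $y^*$ is an affine combination of points of $Q$, so it satisfies the equations. It satisfies the inequalities that give tests by hypothesis.

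For any other inequality, $\mathbb E[DF]\ge-n^2\,\mathbb EF\ge-n^{-5}\max F$. The term $y'/n$ contributes a slack of at least $\max F/(nR)\ge n^{-5}\max F$. □

The term $y'/n$ adds at most $1/n$ to each variable $g$, and at most $1$ to each variable $d$ or $\ell$.

## 4 Lower bounds

### 4.1 Minimum Cut Linear Arrangement and Minimum Pathwidth

We use the standard fact that, for every large $t$, there is a bipartite graph on $t$ vertices with maximum degree $O(1)$ and edge expansion $\Omega(1)$ (see [10]). Given $T\subseteq V$ with $|T|=t$, let $G_T$ be such a graph on $T$, with all other vertices isolated. In any ordering, a prefix containing $\lfloor t/2\rfloor$ vertices of $T$ has $\Omega(t)$ outgoing edges, and they leave from $\Omega(t)$ vertices. Hence both width optima are $\Omega(t)$.

Let $z_u=\lfloor tx_u\rfloor\in\mathbb Z_t$. For each triple $S\subseteq T$, define a distribution on $\mathbb Z_t^S$ by choosing a uniform $a\in\mathbb Z_t$ and proceeding as follows.

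(i) If the three vertices lie on the same side of the bipartition, assign them $a,a+2,a+4$ in random order.

(ii) Otherwise, let $s=1$ with probability $2/3$ and $s=2$ with probability $1/3$. Assign $a+s$ to the vertex that is alone on its side, and $a,a+2s$ to the other two in random order.

These distributions are translation invariant and agree on pairs. Under either rule, two vertices on the same side differ by $\pm2$ with probability $2/3$ and by $\pm4$ otherwise. Two vertices on opposite sides differ by $\pm1$ with probability $2/3$ and by $\pm2$ otherwise. All signs are uniform.

We therefore have consistent densities $p_S$, relative to the uniform measure, for all $S\subseteq T$ with $|S|\le3$. Here $p_S=1$ for $|S|\le1$. Put

$$K_{uv}=p_{uv}-1,\qquad K_{uvw}=p_{uvw}-1-K_{uv}-K_{uw}-K_{vw},$$

$$D_0=1+\sum_{S\subseteq T,\ |S|\in\{2,3\}}K_S,\qquad D_T=\Big(1-\frac1t\Big)D_0+\frac1t.$$

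Each $K_S$ averages to zero over any one of its coordinates. Also $p_{uv}\le t/3$ and $p_{uvw}\le t^2/3$, so $|K_S|\le t^2$. It follows that $\mathbb ED_T=1$ and $|D_T|\le t^5$. Moreover, if $\phi$ depends only on the coordinates in a set $A$ with $|A\cap T|\le3$, then

$$\mathbb E[D_0\,\phi]=\mathbb E[p_{A\cap T}\,\phi].\tag{4}$$

**Lemma 4.1** *All the numbers $\mathbb E[D_T\,g_w^{u,v}]$ lie in $[0,1]$. If $uv$ is an edge of $G_T$ and $w\notin\{u,v\}$, then $\mathbb E[D_T\,g_w^{u,v}]\le6/t$.*

**Proof.** By (4), $\mathbb E[D_0\,g_w^{u,v}]$ is a probability, which gives the first claim. Now let $uv$ be an edge, so that $u$ and $v$ are on opposite sides.

If $w\in T$, rule (ii) assigns $a$ or $a+2s$ to $w$. So $w$ can lie between $u$ and $v$ only if the progression wraps around modulo $t$. This has probability at most $4/t$.

If $w\notin T$, then $x_w$ is uniform and independent of $x_u,x_v$. The pair $u,v$ wraps around with probability at most $2/t$, and otherwise $|x_u-x_v|\le3/t$.

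In both cases the probability is at most $5/t$. Passing from $D_0$ to $D_T$ adds at most $1/t$. □

**Theorem 4.2** *Let $1\le\alpha\le n^{1/14}$. Every relaxation with gap at most $\alpha$ for minimum cut linear arrangement or minimum pathwidth has size $\Omega\big(n^4/(\alpha^{52}\log^4n)\big)$.*

**Proof.** Let $t=\lceil C\alpha\rceil$ for a large constant $C$, and suppose that the size satisfies

$$R\le\big(n/(42\,t^{13}L)\big)^4.$$

We first attach a small set of vertices to each test $f$. Let $P$ be the law of $z$ when $x$ has density $f$. For $A\subseteq V$, let $H(A)$ be the relative entropy of the marginal $P_A$ with respect to the uniform law $U_A$. Then $0\le H(A)\le7L$.

Set $\beta=t^{-12}/2$ and start from $J=\emptyset$. While some $S$ with $|S|\le3$ has $H(J\cup S)>H(J)+\beta$, add $S$ to $J$. The final set $J=J_f$ has at most $21L/\beta=42t^{12}L$ vertices.

The difference $H(J\cup S)-H(J)$ is the relative entropy of $P_{J\cup S}$ with respect to $P_J\otimes U_{S\setminus J}$. So Pinsker's inequality gives

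$$\|P_{J\cup S}-P_J\otimes U_{S\setminus J}\|_1\le\sqrt{2\beta}=t^{-6}\qquad\text{whenever }|S|\le3.\tag{5}$$

Next we choose $T$. A uniformly random $t$-set contains four vertices of $J_f$ with probability at most

$$\binom{|J_f|}{4}\Big(\frac tn\Big)^4\le\frac1{24}\Big(\frac{42\,t^{13}L}{n}\Big)^4.$$

Hence some $T$ has $|T\cap J_f|\le3$ for every test $f$. Fix this $T$.

If $S\not\subseteq J_f$, then $K_S$ has mean zero under the product law in (5), so $|\mathbb E[fK_S]|\le t^{-4}$. The other terms of $D_0$, including the constant, sum to $p_{T\cap J_f}\ge0$. There are at most $t^3$ sets $S$. Therefore $\mathbb E[D_0f]\ge-1/t$, and so $\mathbb E[D_Tf]\ge0$.

Lemma 3.1 now gives a point $y^*\in Q$. By Lemma 4.1, all variables $g$ lie in $[0,1]$ at $y^*$, and $g_w^{u,v}\le7/t$ for every edge $uv$ not containing $w$. The graph $G_T$ has $O(t)$ edges, of which $O(1)$ contain any given $w$. So both objectives are $O(1)$ at $y^*$, while both optima are $\Omega(t)$. For large $C$, the gap exceeds $\alpha$. □

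### 4.2 Minimum Linear Arrangement and Minimum Interval Graph Completion

Here we shorten $\Theta(n)$ pairs at once, choosing them so that no test is much affected by more than one. We use Freedman's inequality [7]: if martingale differences are bounded in absolute value by $B$, and their conditional variances sum to at most $W$, then their sum exceeds $\lambda$ in absolute value with probability at most

$$2\exp\Big(-\frac{\lambda^2}{2(W+B\lambda/3)}\Big).$$

A *$q$-kernel* is a symmetric function $\kappa:[0,1)^2\to[0,q]$ that is constant on the cells of the $q\times q$ grid and has $\int\kappa(\xi,\eta)\,d\eta=1$ for all $\xi$. For a pair $e=uv$, write $\kappa_e=\kappa(x_u,x_v)$.

The next lemma limits the number of pairs that can affect a test. It is an analogue of the level-two inequality of Fourier analysis, and the tail bound in its proof is of the type found in [9].

**Lemma 4.3** *Let $\kappa$ be a $q$-kernel with $q\le n$, let $f$ be a test, and put $a_e=\mathbb E[f\kappa_e]-1$. Then $\sum_e\min(a_e^2,|a_e|)=O(qL^3)$.*

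**Proof.** Call the sum $Z$, and let $b_e$ be the point of $[-1,1]$ nearest to $a_e$. Then $\sum b_e^2\le Z=\mathbb E[fY]$, where $Y=\sum b_e(\kappa_e-1)$. Number the vertices and write

$$Y=\sum_v\psi_v(x_v),\qquad\psi_v(\eta)=\sum_{u<v}b_{uv}\big(\kappa(x_u,\eta)-1\big),\qquad\beta_v=\sum_{u<v}b_{uv}^2.$$

We claim that, with probability at least $1-n^{-11}$, every $v$ satisfies

$$\|\psi_v\|_\infty=O\big(\sqrt{qZL}+qL\big),\qquad\|\psi_v\|_2^2=O(q\beta_vL).\tag{6}$$

For fixed $\eta$, the terms of $\psi_v(\eta)$ are independent, centered and bounded by $q$, with total variance at most $q\beta_v\le qZ$. The first bound follows from Freedman's inequality and a union bound over $v$ and the $q$ cells. For the second, $\mathbb E\|\psi_v\|_2\le\sqrt{q\beta_v}$, and changing $x_u$ changes this norm by at most $2|b_{uv}|\sqrt q$. The bounded differences inequality completes the claim.

The function $\psi_v$ has integral zero and is determined by the coordinates before $v$. Replace it by zero whenever it violates (6), and apply Freedman's inequality to $\sum_v\psi_v(x_v)$. The conditional variances sum to $O(qZL)$. Thus $Y=O(\sqrt{qZ}\,L^{3/2}+qL^2)$ outside an event of probability $2n^{-11}$.

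Since $|fY|\le n^{10}$, that event contributes at most $1$ to $\mathbb E[fY]$. Hence $Z=O(\sqrt{qZ}\,L^{3/2}+qL^2)$, which gives $Z=O(qL^3)$. □

**Theorem 4.4** *Let $1\le\alpha\le n^{1/3}/L^3$. Every relaxation with gap at most $\alpha$ for minimum linear arrangement or minimum interval graph completion has size $\Omega\big(n^3/(\alpha^3\log^{12}n)\big)$.*

**Proof.** Choose $q=2^h$ with $C\alpha L\le q<2C\alpha L$, where $C$ is a large constant. Then $q\ge L$ and $q^3L^4=o(n)$. Suppose that the size satisfies $R\le\varepsilon n^3/(q^3L^9)$ for a small constant $\varepsilon$. We show that the gap exceeds $\alpha$.

*The kernel.* For $0\le j\le h$, let

$$\kappa^j(\xi,\eta)=2^j\,\mathbf 1\big[\lfloor2^j\xi\rfloor=\lfloor2^j\eta\rfloor\big],\qquad\lambda_j=\frac{2^j}{2q-1},\qquad\kappa=\sum_j\lambda_j\kappa^j.$$

Then $\kappa$ is a $q$-kernel with $\kappa\ge\lambda_0>1/(2q)$, and

$$\delta:=\iint|\xi-\eta|\,\kappa(\xi,\eta)\,d\xi\,d\eta=\frac{h+1}{3(2q-1)}=O(L/q).$$

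For a test $f$, put $a_e=\mathbb E[f\kappa_e]-1$ and $\sigma_e=\min(1,1+a_e)\ge\lambda_0$. By Lemma 4.3 there is $\Lambda=O(qL^3)$ such that, for $0<\theta\le1$,

$$\#\{e:|a_e|\ge\theta\}\le\Lambda/\theta^2,\qquad\sum_{e:|a_e|\ge\theta}|a_e|\le\Lambda/\theta.\tag{7}$$

*Conflicts.* Let $\tau=1/(100L)$, and call $e$ *heavy* for $f$ if $|a_e|\ge\tau$. Two distinct pairs *conflict* if, for some test, one of them, $e$, is heavy and the other, $e'$, has $|a_{e'}|\ge\tau\sigma_e$. By (7), a given test creates at most

$$\frac{\Lambda}{\tau^2}\sum_{e\text{ heavy}}\sigma_e^{-2}$$

conflicts. Heavy pairs with $\sigma_e\ge1/4$ contribute at most $16\Lambda/\tau^2=O(qL^5)$ to this sum.

If $\sigma_e<1/4$, let $j$ be least with $\sigma_e<\lambda_j/2$. It exists because $\lambda_h>1/2$, and it is positive because $\sigma_e\ge\lambda_0$. Minimality gives $\sigma_e\ge2^j/(8q)$. Also $\mathbb E[f\kappa^j_e]\le\sigma_e/\lambda_j<1/2$. By Lemma 4.3 applied to $\kappa^j$, only $O(2^jL^3)$ pairs have this last property. So the pairs with $\sigma_e<1/4$ contribute

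$$\sum_jO(2^jL^3)\,q^2\,4^{-j}=O(q^2L^3).$$

Each test therefore creates $O\big(qL^5(qL^5+q^2L^3)\big)=O(q^3L^9)$ conflicts, and there are $O(\varepsilon n^3)$ conflicts in all.

*The graph.* Let $M=\binom n2$ and $m=100n$. Draw independent uniform pairs $e_1,\dots,e_m$. Let $A_i$ be the set of pairs that neither equal nor conflict with any of $e_1,\dots,e_{i-1}$. Put $e_i$ in $E$ if $e_i\in A_i$, and discard it otherwise.

The expected number of discards is $O\big(m^2(\varepsilon n^3+M)/M^2\big)=O(\varepsilon n+1)$. For small $\varepsilon$, there are at most $n$ discards with probability at least $3/4$. With probability $1-o(1)$, all degrees are at most $L$.

Each draw joins two given disjoint sets of at least $n/4$ vertices with probability at least $1/8$. By Chernoff's bound, except with probability $3^ne^{-m/64}=o(1)$, every two such sets are joined by at least $m/16>n$ draws.

When these events hold, every two such sets are joined by an edge of $E$. So in any ordering, and for each $j\in[n/2,3n/4]$, at least $n/4$ of the first $j$ vertices have a neighbor beyond position $j$. Summing over $j$ shows that both optima are $\Omega(n^2)$.

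*The signed density.* Define

$$c_e=\sum_{i=1}^m\mathbf 1[e\in A_i]\Big(\mathbf 1[e=e_i]-\frac1M\Big),\qquad D=1+\sum_ec_e(\kappa_e-1).$$

Then $0\le\mathbf 1_E(e)-c_e\le m/M=O(1/n)$. Also $\mathbb ED=1$ and $|D|\le1+2mq\le n^2$.

Fix a test $f$ and a power of two $s\in[1/q,1]$. Let $b_e=a_e$ if $|a_e|<\tau s$, and $b_e=0$ otherwise. Then

$$\mathbb E[Df]=\Big(1+\sum_{e\in E}(a_e-b_e)\Big)+\sum_ec_eb_e+\sum_e\big(c_e-\mathbf 1_E(e)\big)(a_e-b_e).\tag{8}$$

By (7), the last sum has absolute value $O\big(\Lambda/(n\tau s)\big)=o(s)$.

The middle sum, grouped by $i$, is a sum of martingale differences bounded by $2\tau s$. Their conditional variances total at most $m\Lambda/M=o(s^2/L)$. By Freedman's inequality, its absolute value exceeds $s/8$ with probability at most $2n^{-9}$. There are at most $n^3$ tests and $O(L)$ values of $s$. So we can fix draws for which the bound $s/8$ holds for all $f$ and $s$, and the graph has the properties above.

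It remains to choose $s$ for each $f$. If no edge of $E$ is heavy for $f$, take $s=1$. The first term of (8) is then $1$.

If $e\in E$ is heavy, take $s$ with $\sigma_e\le s<2\sigma_e$. Then $b_e=0$. Since $E$ contains no conflict, every other $e'\in E$ has $|a_{e'}|<\tau\sigma_e\le\tau s$, so $b_{e'}=a_{e'}$. The first term of (8) is then $1+a_e\ge\sigma_e>s/2$.

In both cases $\mathbb E[Df]>0$, so Lemma 3.1 gives a point $y^*\in Q$.

*The cost.* For distinct $u,v,w$, let $B$ indicate that $x_w$ lies between $x_u$ and $x_v$. Put $\gamma=1/3-\delta\ge0$. Then $\mathbb EB=1/3$ and $\mathbb E[B(\kappa_{uv}-1)]=-\gamma$. The three betweenness indicators of a triple sum to one, so symmetry gives

$$\mathbb E[B(\kappa_{uw}-1)]=\mathbb E[B(\kappa_{vw}-1)]=\gamma/2.$$

For all other pairs $e$ we have $\mathbb E[B(\kappa_e-1)]=0$. Hence, for $uv\in E$,

$$\mathbb E[D\,\ell(u,v)]=1+\sum_{w\ne u,v}\Big(\frac13-\gamma c_{uv}+\frac\gamma2(c_{uw}+c_{vw})\Big)\le\delta n+O(L).$$

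The reflection $x\mapsto1-x$ preserves $D$ almost everywhere. So $\mathbb E[D\,d(u,v)]$ and $\mathbb E[D\,d(v,u)]$ are each half of $\mathbb E[D\,\ell(u,v)]$. Since $|E|\le100n$, either objective is at most $O(n^2L/q)$ at $y^*$. The optimum is $\Omega(n^2)$, so the gap exceeds $\alpha$ when $C$ is large. □

## 5 The connection with flow metrics

The flow program is too large for Theorem 4.2 to apply, but the same construction gives it a cheap solution.

**Theorem 5.1** *The program (FP) has gap $\Omega(\sqrt n)$ for minimum cut linear arrangement and for minimum pathwidth.*

**Proof.** Take any $T$ of size $t=\lfloor\sqrt{n/6}\rfloor$, and give $g_w^{u,v}$ the value $\mathbb E[D_T\,g_w^{u,v}]$. Each constraint in (1) and (2) involves at most three vertices, so it holds by (4).

The slack of (3) is the sum over $w$ of the slacks of the inequalities

$$g_w^{u,v}+g_w^{v,r}\ge g_w^{u,r},\tag{9}$$

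which hold for all orderings. Weight the slack of (9) by $D_0$. By (4), its mean is nonnegative if $w\notin T$. It is always at least $-1$, because each of its three terms has mean in $[0,1]$. Under the uniform measure, the slack of (3) has mean $(n+1)/6$. So its mean under $D_T$ is at least $-t+(n+1)/(6t)\ge0$.

We thus have a solution of $(P_3)$, and hence of (FP). By Lemma 4.1 both objectives for $G_T$ are $O(1)$, while both optima are $\Omega(t)$. □

The remedy is to impose (9) for all $w$ and all distinct $u,v,r$. Call the resulting system $(P_4)$; it has size $O(n^4)$. Keeping one metric per vertex is the idea of the direct cutwidth relaxation in [2].

**Theorem 5.2** *Both $(P_3)$ and $(P_4)$ have gap $O(\log n)$ for the sum problems. The system $(P_4)$ has gap $O(\log^2n)$ for the width problems.*

**Proof.** Theorems 4.1 and 4.3 of [3] round a solution of (FP) to an ordering at a loss of $O(\log n)$ in the respective sum objective. This gives the first claim.

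For the second we use region growing [11,8] in the following form. Suppose that the edges (respectively, vertices) of a graph with at most $n$ vertices have nonnegative lengths of total $W$, and let $\rho>0$. Then one can delete $O(W\log n/\rho)$ edges (respectively, vertices) so that any two vertices in a remaining component are joined in the original graph by a path of length at most $\rho$.

Assume $E\ne\emptyset$, and take a solution of $(P_4)$ of value $Z$. By (1), $Z\ge1/2$. For $S\subseteq V$, put $d_S(u,v)=\sum_{w\in S}g_w^{u,v}$. For cut linear arrangement, give each edge $uv$ of $G[S]$ the length $d_S(u,v)+d_S(v,u)$. For pathwidth, give each $u\in S$ the length $\max_v d_S(u,v)$, taken over its neighbors in $S$. In either case the total length is at most $|S|Z$. By (9), each path from $u$ to $v$ has length at least $d_S(u,v)$.

Summing (2) over the triples of a set $X\subseteq S$ gives $\sum_{u\ne v\in X}d_S(u,v)\ge\binom{|X|}3$, as in [3, Theorem 2.2]. So if $|X|\ge3$, some ordered pair in $X$ has $d_S(u,v)\ge(|X|-2)/6$. Region growing with $\rho=|S|/12$ therefore deletes $O(Z\log n)$ edges or vertices and leaves components with at most $|S|/2+2$ vertices.

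Place any deleted vertices first, then the components one after another. Recurse on the components with more than eight vertices. The depth is $O(\log n)$, so the resulting ordering has width $O(Z\log^2n)$. □

Finally, for linear arrangement, some power of $\alpha$ must appear in Theorem 4.4.

**Theorem 5.3** *For every integer $1\le k\le n$, minimum linear arrangement has a relaxation of size $O(n^3/k)$ and gap $O(k\log n)$.*

**Proof.** Partition $V$ into $\lceil n/k\rceil$ sets of at most $k$ vertices. For each set $A$, introduce variables $p_A(u)$ with $p_A=0$ on $A$. Impose

$$\ell(u,v)\ge1,\qquad|p_A(u)-p_A(v)|\le\ell(u,v),\qquad\sum_u\max\big(0,r-p_A(u)\big)\le kr^2\quad(r=1,\dots,2n).$$

With one auxiliary variable for each maximum, the size is $O(n^3/k)$. An ordering satisfies these constraints with $p_A(u)=\min_{a\in A}|\pi(u)-\pi(a)|$.

Given a solution, let $\ell^*\le\ell$ be the shortest path metric of the complete graph with lengths $\ell$. For $a\in A$ we have $p_A(u)\le\ell^*(a,u)$. For an integer $1\le r\le n$, the constraint with parameter $2r$ then shows that at most $4kr$ vertices lie within distance $r$ of $a$. For real $r\ge1$, the number is therefore at most $8kr$. So the $j$th nearest other vertex is at distance at least $j/(8k)$ from $a$, and

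$$\sum_{v\in S}8k\,\ell^*(a,v)\ge\frac{|S|^2-1}4\qquad\text{for all }a\in S\subseteq V.$$

Rao and Richa [14] prove that any metric satisfying these spreading constraints can be rounded to an arrangement costing $O(\log n)$ times its total length on $E$. Applying this to $8k\ell^*$ finishes the proof. □

## 6 Further research

The exponents of $n$ are now determined for subpolynomial gaps of order at least $\log^2 n$, but the dependence on the gap is not. For minimum linear arrangement with gap $n^\epsilon$, where $0<\epsilon<1/3$, the least size lies between $n^{3-3\epsilon-o(1)}$ and $n^{3-\epsilon+o(1)}$. We suspect that the upper bound is the truth. We have not tried to optimize the exponent $52$ in Theorem 4.2.

It would also be interesting to know how small a semidefinite relaxation with polylogarithmic gap can be, and what size is needed by the relaxations of tree orderings suggested in [3].
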